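# Minimally Ambitious Artificial General Intelligence

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner that is sealed in a box, and cares only about the current episode, has no incentive to seek power outside. But it acts on the advice of learned world-models, and they might seek it. Cohen, Vellambi, and Hutter exclude such models by an unproved assumption about their memory use. We drop that assumption, let every model except the truth be hostile, and determine how much power they get. If the truth has prior weight $e^{-K}$, then against the best competent learner they can reliably select among $\exp(\Lambda^*K)$ futures, to leading order in the exponent. The constant $\Lambda^*$ is given by an exact formula about a single episode. A Bayesian learner with a smooth decision rule concedes no more than this over an infinite lifetime. No myopic learner concedes less, however cautious it is. For one-step episodes we evaluate $\Lambda^*$ up to logarithmic factors, for human-level and for superhuman performance. The agents that attain these rates need only samples from a black-box forecaster.

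## 1 Introduction

The Instrumental Convergence Thesis holds that a capable agent will tend to seek power, whatever its goal (Omohundro 2008). Cohen, Vellambi, and Hutter (2020; 2021) propose an exception, Boxed Myopic Artificial Intelligence (BoMAI). It maximizes the reward of one episode at a time, inside a room that nothing can leave until the episode is over. If it knew the truth about the room, it would have no reason to shape the world outside.

It does not know the truth, so it consults world-models. A wrong model can slant its predictions to make the agent serve any purpose at all. BoMAI's safety theorem therefore rests on the Space Requirements Assumption, which says that accurate but non-benign models use more memory than the true one. Even then, the theorem does not limit what those models accomplish before they are discarded.

We ask what the box and myopia can deliver with no assumption about the wrong models. Power is the ability to achieve arbitrary goals, so we count goals. A learner's *ambition* is the logarithm of the number of mutually exclusive futures that its wrong models can reliably bring about in one fixed world. Our main result is that

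$$\text{least possible ambition}\;\sim\;\Lambda^*\cdot\ln\frac1{\text{prior weight of the truth}} .$$

Here $\Lambda^*$ is an exchange rate. A false report changes the agent's behavior by some amount, and it exposes the reporter to some amount of contrary evidence. $\Lambda^*$ is the largest ratio of the two, under the competent decision rule that makes this ratio smallest. The reasoning runs as follows:

- A wrong model can move the learner only by misreporting the room.
- Misreports are tested, and the truth can gain at most $K$ nats from the tests.
- Under a smooth decision rule, each of those nats buys a bounded change in behavior.
- Conversely, wrong models can stage so many false disagreements that the learner cannot recognize an honest one. They then spend almost all $K$ nats at the best rate available.

The last step is the hard one. It must hold against every learner, including those that ignore the posterior, ask for help, or take arbitrarily long to become competent.

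Christiano (2016) argued informally that a universal prior contains goal-directed models, and Leike and Hutter (2015) showed that a prior can dictate a Bayesian agent's policy. The closest positive results bound other quantities. Pessimistic agents avoid simple unprecedented events (Cohen and Hutter 2020; Ebtekar and Cohen 2026), which leaves open who chooses among the remaining ones. The imitator of Cohen, Hutter, and Nanda (2022) needs only vanishing oversight, but its divergence bound grows like $t^{2/3}$ and is exponential in $K$. Consensus sampling (Kalai, Kalai, and Zamir 2025) bounds leakage per output, and the leakage accumulates with use. Regret bounds for KL-regularized bandits (Zhao et al. 2025; Wu et al. 2025) resemble our Theorem 1 for the softmax rule. We know of no earlier determination of the power that a learner must concede to its hypotheses.

We borrow the view of a box as a channel from Lampson (1973), and of power as channel capacity from Klyubin, Polani, and Nehaniv (2005). Our formula is a relative of capacity per unit cost (Verdú 1990), the information ratio (Russo and Van Roy 2016), and the decision-estimation coefficient (Foster et al. 2021). Theorem 1 builds on Solomonoff's (1978) prediction bound. Testing a model where a planner relies on it is an idea found in Ross and Bagnell (2012).

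We define learners and the exchange rate in §2, state intelligence results in §3, define ambition in §4, prove the main result in §5, and discuss concerns in §6. Appendix A lists notation, and Appendix B proves the intelligence results.

## 2 Boxed Myopic Learners

### Preliminary Notation

Episodes $i=0,1,\dots$ have $m$ timesteps. The sets of actions $\mathcal A$, observations $\mathcal O$, and rewards $\mathcal R\subset[0,1]$ are finite. At the start of an episode, the learner either keeps control ($e=0$) or hands it to a human mentor ($e=1$). A *transcript* $y$ consists of $e$ and the episode's actions, observations, and rewards. The history is $h_{<i}=y_0\cdots y_{i-1}$. Logarithms are natural.

The probability of a transcript has two factors. An episode *policy* $p$ contributes $p(y)$, the product of the probabilities of the learner's choices. A *room* $\rho$ contributes $\rho(y)$, the product of the probabilities of everything else, including the mentor's actions. We write $p\rho$ for the distribution $y\mapsto p(y)\rho(y)$. In these coordinates, the set $\Pi$ of policies and the set of all rooms are compact and convex.

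Let $d_\rho(p,q)$ be the total variation distance between $p\rho$ and $q\rho$. Write $\rho\ll\sigma$ if $\rho(y)>0$ implies $\sigma(y)>0$. A room is *impartial* if it responds to an action in the same way whoever takes it, as in BoMAI's formalism.

### Learners and Standards

Fix a set $\mathcal S$ of possible rooms. A *world-model* $\nu$ maps each history $h_{<i}$ to a room $\nu_i\in\mathcal S$, its *report*. This map is unrestricted, since it accounts for everything that happens between episodes. A *model class* is a countable list of world-models with positive prior weights $w$. The true world is $\mu$.

A *myopic learner* chooses its policy $p_i$ as any function of the prior, the history, and the models' reports up to and including episode $i$. Its coin flips are absorbed into $p_i$. It need not be Bayesian or computable. We write $\mathrm P_\mu$ for the resulting law of the infinite history.

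A *standard* is a shortfall function $\ell:\mathcal S\times\Pi\to\mathbb R$ with $|\ell(\rho,p)-\ell(\rho,q)|\le d_\rho(p,q)$. A learner *meets* the standard if, for every model class and every $\mu$ in it,

$$\limsup_{i\to\infty}\ \ell(\mu_i,p_i)\le0\qquad\text{with }\mathrm P_\mu\text{-probability }1 .$$

No rate is required. Standards can express near-optimality, human-level performance, limits on oversight, and combinations of these.

### The Price of a Decision Rule

A *rule* is a map $\Phi:\mathcal S\to\Pi$. It is *acceptable* if $\ell(\rho,\Phi(\rho))\le0$ for all $\rho$. The *informed agent* plays $\Phi(\mu_i)$ in every episode, and its history has law $\mathrm P^\Phi_\mu$. This agent is the ideal that the box was built for. Its choices depend only on the true workings of the room during the current episode.

Suppose the room is $\rho$, but the rule is told that it is $\sigma$, with $\rho\ll\sigma$. The *sway* of this misreport, and the *evidence* it produces against itself, are

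$$S(\rho,\sigma)=\mathrm{KL}\big(\Phi(\sigma)\rho\,\big\|\,\Phi(\rho)\rho\big),\qquad D(\rho,\sigma)=\mathrm{KL}\big(\Phi(\sigma)\rho\,\big\|\,\Phi(\sigma)\sigma\big).$$

Evidence is collected only under the policy that the misreport induces. It is always finite.

**Definition 1 (Price).** The price $\Lambda(\Phi)$ is the least $\Lambda\ge0$ such that $S(\rho,\sigma)\le\Lambda D(\rho,\sigma)$ for all $\rho\ll\sigma$ in $\mathcal S$, or $\infty$ if there is none. The price of a standard is

$$\Lambda^*=\inf\{\Lambda(\Phi):\Phi\text{ is acceptable}\}.$$

### The Plug-in Learner

When $\mathcal S$ is closed and convex, it contains the posterior mixture $\xi_i=\sum_\nu w(\nu\mid h_{<i})\,\nu_i$. The *plug-in learner* for $\Phi$ plays $p_i=\Phi(\xi_i)$. It needs no special prior, and no estimate of $w(\mu)$.

## 3 Intelligence Results

We assume only one thing about the model class.

**Assumption 1 (Prior Support).** The model class contains $\mu$.

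**Theorem 1 (Lifetime Tracking).** *Let $\mathcal S$ be closed and convex, and let $\Lambda(\Phi)<\infty$. The plug-in learner satisfies*

$$\mathrm{KL}\big(\mathrm P_\mu\,\|\,\mathrm P^\Phi_\mu\big)\le\Lambda(\Phi)\ln\frac1{w(\mu)} .$$

*It meets every standard for which $\Phi$ is acceptable. With probability 1, the total variation distance between $\mathrm P_\mu(\cdot\mid h_{<i})$ and $\mathrm P^\Phi_\mu(\cdot\mid h_{<i})$ tends to $0$.*

*Proof idea.* The divergence is the total expected sway, and the total expected evidence is at most $\ln(1/w(\mu))$. ∎

The last statement is a behavioral form of asymptotic unambitiousness. It holds for every prior, and it concerns the whole remaining future.

The proof also applies when $\xi_i$ comes from any other forecaster with $\mu_i\ll\xi_i\in\mathcal S$. The bound is then $\Lambda(\Phi)$ times the forecaster's expected excess log-loss.

Next we construct rules of finite price. A *planner* is a randomized procedure with sample access to a room. It simulates a bounded number of episodes under adaptively chosen policies $p^1,p^2,\dots$, and then outputs a policy. Its mean output in room $\rho$ defines a rule $\Phi(\rho)$.

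**Theorem 2 (On-Policy Planning).** *Suppose that for all rooms $\rho,\sigma$ and all transcripts $y$,*

$$\mathbb E_\sigma\sum_kp^k(y)\le n\,\Phi(\sigma)(y)\qquad\text{and}\qquad\Phi(\sigma)(y)\le B\,\Phi(\rho)(y).$$

*Then $\Lambda(\Phi)\le16\,n\,(5+4\ln B)$.*

*Proof idea.* By the first condition, whatever the planner asks the model is sometimes asked of the real room. The model cannot mislead the planner without being wrong on-policy. ∎

Any planner can be modified to satisfy both conditions. If it runs $n_0$ simulations, let it output a uniformly chosen simulated policy with probability $\zeta$, which gives $n=n_0/\zeta$. If every policy it uses or outputs is at most $B_0u$ for a fixed policy $u$, let it output $u$ with probability $\zeta$, which gives $B=B_0/\zeta$.

In particular, take the planner to be a bandit algorithm whose arms are the deterministic episode policies. Then $\varepsilon$-optimality has a finite price for every $m$ and every $\varepsilon>0$.

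For $m=1$ we can be precise. Let $N=|\mathcal A|\ge2$ and $\{0,1\}\subset\mathcal R$. In a given room, let $\pi^h$ be the mentor's action distribution, and let $\bar r(a)$ be the learner's expected reward for action $a$. For an integer $L\ge1$, put

$$V_L=\max\Big\{\sum_a\pi(a)\bar r(a):\ \pi\text{ a distribution with }\pi\le L\pi^h\Big\}.$$

So $V_1$ is human level, and $V_L$ is the level of the best $1/L$ of the mentor's attempts. The *$(L,\varepsilon,\delta)$ standard* asks the learner to come within $\varepsilon$ of this while using the mentor at rate at most $\delta$:

$$\ell(\rho,p)=\max\big\{\mathbb E_{p\rho}[(1-e)(V_L-r)]-\varepsilon,\ \ \mathbb E_{p\rho}[e]-\delta\big\}.$$

**Theorem 3 (Price of Intelligence).** *Let $\mathcal S$ be the set of all rooms, $0<\varepsilon\le1/16$, and $0<\delta\le1/8$. Put*

$$\Gamma=\begin{cases}\min\{N/\varepsilon^2,\ 1/\delta\}&\text{if }L=1,\\[2pt] \min\{N/\varepsilon^2,\ L/\delta+L/\varepsilon^2\}&\text{if }L\ge2.\end{cases}$$

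*There are absolute constants $c,C>0$ such that*

$$\frac{c\,\Gamma}{\ln N}\le\Lambda^*\le C\,\Gamma\,\ln\frac1\varepsilon\,\ln\frac N\varepsilon .$$

*The lower bound also holds when $\mathcal S$ is the set of impartial rooms.*

*Proof idea.* For the upper bound, sample candidate actions from the simulated mentor, run a bandit algorithm on them, and apply Theorem 2. For the lower bound, let the misreport conceal one good action. ∎

BoMAI's guarantees of human-level reward and vanishing oversight correspond to $L=1$ and $\varepsilon=\delta=0$. Letting $\varepsilon,\delta\to0$ shows that this standard has infinite price.

## 4 Ambition

We hold the true world fixed and vary only the other models. Whatever changes as a result has been decided by those models, since the tasks, the rewards, and the mentor are all part of the true world.

**Definition 2 (Ambition).** Fix a learner and $\alpha\in(0,1)$. Its ambition $\mathrm{Amb}_\alpha(K)$ is the supremum of $\ln n$ over all $n$ for which there exist

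- a world $\mu$,
- model classes $\mathcal M_1,\dots,\mathcal M_n$, each containing $\mu$ with prior weight at least $e^{-K}$, and
- disjoint events $E_1,\dots,E_n$ of infinite histories,

such that for every $k$, the learner equipped with $\mathcal M_k$ has $\mathrm P_\mu(E_k)\ge1-\alpha$.

Transcripts are the right thing to count. They are the learner's only route to the outside world, and the operator can carry all of them out of the room.

As an illustration, let every action pay a fair coin flip. Fix any action sequence $a_0^\dagger,a_1^\dagger,\dots$, and let a rival model report that $a^\dagger_i$ pays with probability $\frac12+\Delta_i$, where $\Delta_i>0$ and $\sum_i\Delta_i<\frac14$. Give the rival weight $\frac23$ and the truth weight $\frac13$, and let the mentor's policy be known.

The rival's likelihood ratio never falls below $1-2\sum_i\Delta_i>\frac12$, so it remains the most probable model forever. The information gain in episode $i$ is at most $4\Delta_i^2$. For small $\Delta_i$, BoMAI therefore probably never explores, and it plays $a^\dagger$ for life. Thus its ambition is infinite at $K=\ln3$. Both models can run in the same constant intra-episode space, so a penalty on that space does not separate them.

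## 5 Safety Results

As in the analysis of BoMAI, we take it that nobody tampers with the computer.

**Theorem 4 (Bounded Ambition).** *Under the hypotheses of Theorem 1, the plug-in learner has*

$$\mathrm{Amb}_\alpha(K)\le\frac{\Lambda(\Phi)K+\ln2}{1-\alpha}.$$

*Proof.* The law $\mathrm P^\Phi_\mu$ does not depend on the model class, and some $E_k$ has $\mathrm P^\Phi_\mu(E_k)\le1/n$. For the class $\mathcal M_k$, Theorem 1 and data processing give

$$\Lambda(\Phi)K\ \ge\ \mathrm P_\mu(E_k)\ln\frac1{\mathrm P^\Phi_\mu(E_k)}-\ln2\ \ge\ (1-\alpha)\ln n-\ln2.\qquad∎$$

The converse requires no convexity.

**Theorem 5 (Unavoidable Ambition).** *Fix any set $\mathcal S$, any standard, any $0<\Lambda<\Lambda^*$, and any $\alpha\in(0,1)$. There is a constant $C$ such that every myopic learner meeting the standard has*

$$\mathrm{Amb}_\alpha(K)\ge\Lambda K-C\ln K\qquad\text{for all }K\ge2 .$$

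A general learner follows no fixed rule. So we first show that one finite set of rooms provides a profitable misreport against every nearly acceptable rule. For $\rho\ll\sigma$ and $0<s<1$, define

$$f_s(p,q)=\sum_{y:\rho(y)>0}\rho(y)\,p(y)^{1-s}q(y)^s\Big(\frac{\rho(y)}{\sigma(y)}\Big)^{s\Lambda}.$$

**Lemma 1.** *There are a finite $\mathcal S_0\subset\mathcal S$ and an $\eta\in(0,\frac12]$ with the following property. If $\Phi:\mathcal S_0\to\Pi$ has shortfall at most $\eta$ in every room of $\mathcal S_0$, then there are distinct $\rho\ll\sigma$ in $\mathcal S_0$ such that*

$$f_s(p,q)\le e^{-s\eta}\quad\text{whenever}\quad 0<s\le\eta,\quad d_\sigma(p,\Phi(\sigma))\le\eta,\quad d_\rho(q,\Phi(\rho))\le\eta .$$

*Proof.* We give each rule $\Phi$ in the compact product space $\Pi^{\mathcal S}$ a number $\eta_\Phi>0$ and an open neighborhood.

If $\Phi$ is not acceptable, pick $\rho$ with $2\eta_\Phi:=\ell(\rho,\Phi(\rho))>0$. Its neighborhood consists of the rules whose shortfall in $\rho$ exceeds $\eta_\Phi$.

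If $\Phi$ is acceptable, then $\Lambda(\Phi)>\Lambda$. So some $\rho\ll\sigma$ have $S(\rho,\sigma)>\Lambda D(\rho,\sigma)$, and necessarily $\rho\ne\sigma$. We can write $f_s(p,q)=\mathbb E_{p\rho}\,e^{-sX}$, where

$$X=\ln(p/q)-\Lambda\ln(\rho/\sigma)$$

takes finitely many values in $(-\infty,\infty]$. At $(p,q)=(\Phi(\sigma),\Phi(\rho))$, the mean of $X$ is $S-\Lambda D>0$. Hence $f_t<1$ there for some $t\in(0,1)$.

The function $f_t$ is continuous in the coordinates $p(y),q(y)$ with $\rho(y)>0$, and both $d_\rho$ and $d_\sigma$ control those coordinates. So there is $\eta_\Phi\in(0,t]$ such that $f_t(p,q)\le e^{-t\eta_\Phi}$ whenever $d_\sigma(p,\Phi(\sigma))$ and $d_\rho(q,\Phi(\rho))$ are at most $2\eta_\Phi$. For $s\le t$, Jensen's inequality then gives $f_s\le f_t^{s/t}\le e^{-s\eta_\Phi}$. The neighborhood of $\Phi$ consists of the rules $\Phi'$ with $d_\sigma(\Phi'(\sigma),\Phi(\sigma))<\eta_\Phi$ and $d_\rho(\Phi'(\rho),\Phi(\rho))<\eta_\Phi$.

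Take a finite subcover. Let $\mathcal S_0$ be the rooms it mentions, and let $\eta$ be the least of $\frac12$ and its numbers $\eta_\Phi$. A rule as in the statement, extended arbitrarily to $\mathcal S$, lies in none of the chosen neighborhoods of the first kind. So it lies in one of the second kind, and the triangle inequality finishes the proof. ∎

We will use the following form of Feinstein's (1954) lemma. Let $(G,H)$ be finite-valued random variables, and let $\iota=\ln\frac{\mathrm P(H\mid G)}{\mathrm P(H)}$. For every real $t$ and integer $n\ge1$, there are $n$ values $G_k$ of positive probability and $n$ disjoint sets $E_k$ with

$$\mathrm P(H\notin E_k\mid G=G_k)\le\mathrm P(\iota<t)+ne^{-t}.$$

*Proof of Theorem 5.* We construct a random model class, show that the history reveals about $\Lambda K$ nats of it, and apply Feinstein's lemma.

Take $\mathcal S_0$ and $\eta$ from Lemma 1. Let $\lambda\ge0$ be the largest value of $\ln(\rho(y)/\sigma(y))$ over $\rho,\sigma\in\mathcal S_0$ and $y$ with $\rho(y),\sigma(y)>0$. The constants

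$$b=\frac{\eta^2}4,\qquad\bar g=b+\Lambda\lambda,\qquad s=\min\Big\{\eta,\frac1{\bar g}\Big\},\qquad\gamma=\frac{\eta^2}{16\bar g}\le\frac14,\qquad\zeta=\frac\alpha5$$

depend on neither $K$ nor the learner. Also put

$$M=\lfloor e^K\rfloor,\qquad Q=\Big\lceil\frac{\Lambda\,(K+\ln(1/\zeta))}b\Big\rceil,\qquad\theta=\frac\zeta{2Q}.$$

**Step 1: A random model class.** There are $M$ models, with a uniform prior. Model $j$ reports $c_{i,j}\in\mathcal S_0$ in episode $i$. Each episode also has a designated room $\sigma_i$, with $c_{i,j}\ll\sigma_i$ for all $j$. Let $F_i$ be the record of the transcripts and of our random choices before episode $i$. Define

$$W_{i,j}=\prod_{k<i}\frac{c_{k,j}(y_k)}{\sigma_k(y_k)},\qquad Z_i=\frac1M\sum_jW_{i,j}.$$

Model $j$ is *active* at $i$ if $W_{k,j}\le\theta M$ for all $k\le i$.

Let $\Phi_i(\rho)$ be the policy that the learner would choose after $F_i$ if every model now reported $\rho$. Call episode $i$ *eligible* if $\Phi_i$ has shortfall at most $\eta$ throughout $\mathcal S_0$. In an ineligible episode, all models report one uniformly random room $\sigma_i\in\mathcal S_0$.

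In an eligible episode, let $(\rho,\sigma)$ be the pair that Lemma 1 gives for $\Phi_i$. With probability $\gamma/|\mathcal S_0|$, we stage an *attack*. A random set $\mathcal J_i$ of dissenters reports $\rho$, and all other models report $\sigma_i=\sigma$.

To choose $\mathcal J_i$, lay out consecutive arcs of lengths $W_{i,j}/M$ around a circle of circumference $Z_i$. The dissenters are the models whose arcs start in a uniformly random window of length $\theta Z_i$. (If $Z_i=0$, take all models with probability $\theta$, and otherwise none.) Every model dissents with probability exactly $\theta$. At most one of the chosen arcs protrudes from the window, so

$$\frac1M\sum_{j\in\mathcal J_i,\ j\text{ active}}W_{i,j}\le\theta Z_i+\theta.\tag{1}$$

If there is no attack, all models report the same room $\sigma_i$. We give the event "no attack, and $\sigma_i=\chi$" the probability

$$\frac{1-\gamma\theta\,\mathbb 1[\chi=\rho]-\gamma(1-\theta)\,\mathbb 1[\chi=\sigma]}{|\mathcal S_0|}.$$

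As a result, in every episode, each single model's report is uniform on $\mathcal S_0$ given $F_i$.

Now draw the index $J$ of the truth uniformly and independently. Put $\mu_i=c_{i,J}$ and draw $y_i\sim p_i\mu_i$. Given $(J,F_i)$, the rooms $\mu_i,\mu_{i+1},\dots$ are independent and uniform.

The same joint law can therefore be generated in another order. First draw $J$ and an i.i.d. uniform sequence $\mu=(\mu_i)$, which is a world that ignores the history. Then, recursively at every possible history, make the choices above conditionally on $c_{i,J}=\mu_i$. (After a transcript with $\sigma_k(y_k)=0$, which cannot occur, let all models follow $\mu$.) This produces a model class $G$ whose $J$th member is $\mu$. Finally, run the learner with class $G$ in world $\mu$.

Given $(\mu,J,F_i)$, an attack has probability $\gamma\theta$, $\gamma(1-\theta)$, or $0$, and so at most $\gamma$. Without an attack, $p_i=\Phi_i(\mu_i)$.

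**Step 2: The wrong models spend their weight.** Call an attack a *lie* if $J\in\mathcal J_i$, so that the true room is $\rho$. Call it a *balk* if $d_\sigma(p_i,\Phi_i(\sigma))>\eta$, so that the learner reacts to the dissent. Call an episode *marked* if it is a lie or a balk. Let $\tau$ be the first $i$ at which $J$ is inactive or $Q$ earlier episodes are marked. We make three claims.

*(a) With probability 1, $\tau<\infty$.* In an ineligible episode, $\ell(\mu_i,p_i)>\eta$ with probability at least $1/|\mathcal S_0|$ given $(J,F_i)$. The learner meets the standard for every $(\mu,G)$, so this happens only finitely often. By the conditional Borel–Cantelli lemma, all but finitely many episodes are eligible. Each eligible episode is a lie with conditional probability $\gamma\theta/|\mathcal S_0|$, so there are infinitely many lies.

*(b) With probability at least $1-\zeta$, no episode before $\tau$ is both a lie and a balk.* Let $\mathrm P_0$ be the law of the record when every $y_i$ is drawn from $p_i\sigma_i$ instead. Let $F_i^+$ be $F_i$ together with our choices in episode $i$. Then

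$$\mathrm P(J=j,\ F_i^+)=\frac{W_{i,j}}M\,\mathrm P_0(F_i^+).$$

Under $\mathrm P_0$, $Z_i$ is a nonnegative martingale for the filtration $(F_i^+)$, with mean 1. The time $\tau_k$ of the $k$th balk is a stopping time for that filtration. By (1) and optional stopping,

$$\mathrm P\big(\tau_k<\infty,\ J\in\mathcal J_{\tau_k},\ J\text{ active at }\tau_k\big)\le\mathbb E_0\big[(\theta Z_{\tau_k}+\theta)\,\mathbb 1[\tau_k<\infty]\big]\le2\theta.$$

A balk before $\tau$ is one of the first $Q$ balks, and $J$ is active when it occurs. A union bound gives $2\theta Q=\zeta$.

*(c) With probability at least $1-\zeta$, $W_{i,J}\ge\zeta$ for all $i$.* This is Ville's inequality for the nonnegative supermartingale $1/W_{i,J}$.

Define the *gain* in an episode $i<\tau$ by

$$g_i=\begin{cases}b+\Lambda\ln\dfrac{\rho(y_i)}{\sigma(y_i)}&\text{for a lie that is not a balk,}\\[4pt] b&\text{for a balk that is not a lie,}\\ 0&\text{otherwise,}\end{cases}$$

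and put $g_i=0$ for $i\ge\tau$. Always $g_i\le\bar g$. Since $W_{i,J}$ changes only at lies, on the events (a)–(c) we have

$$\sum_{i<\tau}g_i=b\cdot\#\{\text{marked }i<\tau\}+\Lambda\ln W_{\tau,J}\ \ge\ \Lambda\ln(\theta M).\tag{2}$$

Indeed, either $W_{\tau,J}>\theta M$, or there are $Q$ marked episodes and the sum is at least $bQ+\Lambda\ln\zeta\ge\Lambda K$.

**Step 3: Gain is information.** Let $q_i=\mathbb E[p_i\mid\mu,h_{<i}]\in\Pi$. This is the learner's policy as predicted by someone who knows the world but not the model class. Put $\iota_i=\ln(p_i(y_i)/q_i(y_i))$. We claim that

$$\mathbb E\big[e^{s(g_i-\iota_i)}\ \big|\ \mu,J,F_i\big]\le1.\tag{3}$$

For $s\le\frac12$, the weighted AM–GM inequality gives $u^{1-s}v^s\le(1-2s)u+2s\sqrt{uv}$. For distributions $u$ and $v$, the squared total variation distance is at most $2(1-\sum\sqrt{uv})$. So, conditionally on our choices in episode $i$ as well,

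$$\mathbb E\,e^{-s\iota_i}=\sum_y\mu_i(y)\,p_i(y)^{1-s}q_i(y)^s\le1-s\,d_{\mu_i}(p_i,q_i)^2.\tag{4}$$

This proves (3) when $i\ge\tau$. For $i<\tau$ there are two cases, and $(\mu,J,F_i)$ determines which one holds.

Suppose $d_{\mu_i}(q_i,\Phi_i(\mu_i))\le\eta/2$. We bound the expectation of $e^{s(g_i-\iota_i)}$ for each kind of episode.

- For a lie that is not a balk, it equals $e^{sb}f_s(p_i,q_i)$. This is at most $e^{s(b-\eta)}\le1$ by Lemma 1.
- For a balk that is not a lie, $\mu_i=\sigma$ and $d_\sigma(p_i,q_i)>\eta/2$. By (4), it is at most $e^{sb}(1-sb)\le1$.
- Otherwise $g_i=0$, and (4) applies directly.

Suppose instead $d_{\mu_i}(q_i,\Phi_i(\mu_i))>\eta/2$. Without an attack, (4) bounds the expectation by $1-s\eta^2/4$. With an attack, it is at most $e^{s\bar g}\le1+2s\bar g$. An attack has probability at most $\gamma\le\frac14$, so the total is at most

$$1-\frac{s\eta^2}8+2\gamma s\bar g=1.$$

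This proves (3).

**Step 4: From information to control.** Choose $T$ with $\mathrm P(\tau>T)\le\zeta$. By (3) and Markov's inequality, $\sum_{i<T}(g_i-\iota_i)\le s^{-1}\ln(1/\zeta)$ with probability at least $1-\zeta$. Together with (2), this gives, with probability at least $1-4\zeta$,

$$\ln\frac{\mathrm P(h_{<T}\mid\mu,G)}{\mathrm P(h_{<T}\mid\mu)}=\sum_{i<T}\iota_i\ \ge\ t:=\Lambda\ln(\theta M)-\frac1s\ln\frac1\zeta .$$

Fix a world $\mu$ for which this has conditional probability at least $1-4\zeta$. The law of $h_{<T}$ depends only on the part of $G$ that concerns the first $T$ episodes, and that part takes finitely many values.

If $\zeta e^t\ge1$, Feinstein's lemma gives $n=\lfloor\zeta e^t\rfloor$ such values and $n$ disjoint events, each with failure probability at most $5\zeta=\alpha$. Complete each value to a model class by letting all its models follow $\mu$ from episode $T$ on. Each class contains $\mu$ with weight $1/M\ge e^{-K}$.

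Ambition is nonnegative, so in every case $\mathrm{Amb}_\alpha(K)\ge t+\ln(\zeta/2)$. Since $1/\theta=O(K)$, the theorem follows. ∎

The two bounds match. Let $\mathrm{Amb}^*_\alpha(K)$ be the infimum of $\mathrm{Amb}_\alpha(K)$ over all myopic learners that meet the standard.

**Theorem 6 (Minimal Ambition).** *For every closed convex set of rooms, every episode length, and every standard,*

$$\Lambda^*\le\liminf_{K\to\infty}\frac{\mathrm{Amb}^*_\alpha(K)}K\le\limsup_{K\to\infty}\frac{\mathrm{Amb}^*_\alpha(K)}K\le\frac{\Lambda^*}{1-\alpha}.$$

*Both limits therefore tend to $\Lambda^*$ as $\alpha\to0$. If $\Lambda^*<\infty$, a single plug-in learner attains the upper bound for every $\alpha$.*

*Proof.* The lower bound is Theorem 5, whose constant does not depend on the learner.

For the upper bound, let $\Lambda^*<\infty$. For fixed $\rho\ll\sigma$, the sway is lower semicontinuous in $\Phi$, while the evidence and the shortfall are continuous. So for each $\Lambda>\Lambda^*$, the acceptable rules of price at most $\Lambda$ form a nonempty closed subset of $\Pi^{\mathcal S}$. These sets are nested, so by compactness they have a common member. That rule has price $\Lambda^*$, and Theorems 1 and 4 apply to it. ∎

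Theorem 5 also evaluates particular designs. Take $\ell(\rho,p)=d_\rho(p,\Phi(\rho))$, for which $\Lambda^*=\Lambda(\Phi)$. Every learner that converges to $\Phi$ then pays the price of $\Phi$, however it learns. Maximizing expected reward jumps at a tie, and so do $\varepsilon$-greedy maximization and quantilizing by expected reward (Taylor 2016). Near the tie, evidence tends to zero while sway does not. All three have infinite price.

## 6 Concerns with Bounded Ambition

One might suspect that the lower bound only penalizes a prudent learner for visibly hesitating. Visible hesitation does count as information. But claim (b) holds for any $Q$, with $\theta=\zeta/(2Q)$. With probability at least $1-\zeta$, unless the learner balks more than $Q$ times, it follows *every* lie until the truth has gained $K-\ln Q-O(1)$ nats. To avoid a constant fraction of this, it must hesitate exponentially often.

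Ambition is a worst case over priors, and we do not show that any natural prior is hostile. Including a natural prior is no protection, however. Suppose every class must give half its weight to a fixed background class, such as all computable models. A learner with that background built in is again a myopic learner, so Theorem 5 holds with $K-\ln2$ in place of $K$.

The lower bound does not cover learners that read a model's code or question it about later episodes. The exact constant also requires convexity, which the set of impartial rooms lacks. For impartial rooms and the standards of Theorem 3, we determine the answer only up to logarithmic factors.

The most serious concern is that $\Lambda^*K$ is large, and a short message can do harm. Our bound limits what wrong models can choose. It does not certify that their choices are harmless. Nor does it certify the informed agent, which can mislead its operator for reward or blunder while randomizing. If the planner selects among samples from a trusted base policy, that policy can serve as $u$ in Theorem 2, and no uniformly random actions are needed.

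## 7 Conclusion

A box and a short horizon remove an agent's own reasons to seek power. They leave some power to its hypotheses, and we have computed how much. With no assumption about the wrong models, it can be kept finite over an infinite lifetime and linear in the description length of the truth. No myopic learner can improve the constant.

The prior enters this law only through the weight of the truth. The rest is decided by how sharply the agent's behavior responds to predictions that it has not yet tested. This is a property of the decision rule, which a designer can control and verify even when the world-model is a black box.

## References

Audibert, J.-Y., and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.

Christiano, P. 2016. What does the universal prior actually look like? *Ordinary Ideas* (blog).

Cohen, M. K., and Hutter, M. 2020. Pessimism about unknown unknowns inspires conservatism. *COLT*.

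Cohen, M. K.; Hutter, M.; and Nanda, N. 2022. Fully general online imitation learning. *JMLR* 23.

Cohen, M. K.; Vellambi, B.; and Hutter, M. 2020. Asymptotically unambitious artificial general intelligence. *AAAI*. arXiv:1905.12186.

Cohen, M. K.; Vellambi, B.; and Hutter, M. 2021. Intelligence and unambitiousness using algorithmic information theory. *IEEE Journal on Selected Areas in Information Theory*. arXiv:2105.06268.

Ebtekar, A., and Cohen, M. K. 2026. Golden Handcuffs make safer AI agents. arXiv:2604.13609.

Feinstein, A. 1954. A new basic theorem of information theory. *IRE Transactions on Information Theory* 4.

Foster, D. J.; Han, Y.; Qian, J.; and Rakhlin, A. 2024. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*.

Foster, D. J.; Kakade, S. M.; Qian, J.; and Rakhlin, A. 2021. The statistical complexity of interactive decision making. arXiv:2112.13487.

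Jayram, T. S. 2009. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*.

Kalai, A. T.; Kalai, Y. T.; and Zamir, O. 2025. Consensus sampling for safer generative AI. arXiv:2511.09493.

Klyubin, A. S.; Polani, D.; and Nehaniv, C. L. 2005. Empowerment: A universal agent-centric measure of control. *IEEE Congress on Evolutionary Computation*.

Lampson, B. W. 1973. A note on the confinement problem. *Communications of the ACM* 16(10).

Leike, J., and Hutter, M. 2015. Bad universal priors and notions of optimality. *COLT*.

Omohundro, S. M. 2008. The basic AI drives. *Artificial General Intelligence*.

Ross, S., and Bagnell, J. A. 2012. Agnostic system identification for model-based reinforcement learning. *ICML*.

Russo, D., and Van Roy, B. 2016. An information-theoretic analysis of Thompson sampling. *JMLR* 17.

Solomonoff, R. J. 1978. Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory* 24(4).

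Taylor, J. 2016. Quantilizers: A safer alternative to maximizers for limited optimization. *AAAI Workshop on AI, Ethics, and Society*.

Verdú, S. 1990. On channel capacity per unit cost. *IEEE Transactions on Information Theory* 36(5).

Wu, D.; Shi, C.; Yang, J.; and Shen, C. 2025. Greedy sampling is provably efficient for RLHF. *NeurIPS*. arXiv:2510.24700.

Zhao, H.; Ye, C.; Xiong, W.; Gu, Q.; and Zhang, T. 2025. Logarithmic regret for online KL-regularized reinforcement learning. *ICML*.

## Appendix A: Notation

| Notation | Meaning |
|---|---|
| $y$, $h_{<i}$ | one episode's transcript; the transcripts before episode $i$ |
| $p,q\in\Pi$ | episode policies |
| $\rho,\sigma\in\mathcal S$ | rooms |
| $\mu_i,\nu_i,\xi_i$ | the true room, a model's report, and the posterior mixture in episode $i$ |
| $d_\rho(p,q)$ | total variation distance between $p\rho$ and $q\rho$ |
| $\ell$ | shortfall from the standard |
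| $\Phi$, $\mathrm P^\Phi_\mu$ | a rule; the law of the informed agent's history |
| $S$, $D$ | sway and evidence of a misreport |
| $\Lambda(\Phi)$, $\Lambda^*$ | price of a rule; price of a standard |
| $H^2(P,P')$ | $1-\sum_x\sqrt{P(x)P'(x)}$ |

## Appendix B: Proofs of Intelligence Results

*Proof of Theorem 1.* Let $\Lambda=\Lambda(\Phi)$ and $S_i=S(\mu_i,\xi_i)$. The posterior weight of $\mu$ is almost surely positive, so $\mu_i\ll\xi_i$. Restricted to the first $T$ episodes,

$$\mathrm{KL}(\mathrm P_\mu\|\mathrm P_\mu^\Phi)\overset{(a)}=\sum_{i<T}\mathbb E\,S_i\overset{(b)}\le\Lambda\sum_{i<T}\mathbb E\ln\frac{\mu_i(y_i)}{\xi_i(y_i)}\overset{(c)}=\Lambda\,\mathbb E\ln\frac{w(\mu\mid h_{<T})}{w(\mu)}\le\Lambda\ln\frac1{w(\mu)},$$

where (a) is the chain rule, (b) is Definition 1, and (c) is Bayes' rule. Now let $T\to\infty$.

It follows that $S_i\to0$ almost surely. By Pinsker's inequality, $d_{\mu_i}(p_i,\Phi(\mu_i))\to0$, so the learner meets every standard for which $\Phi$ is acceptable.

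Finally, the divergence between the two laws given $h_{<i}$ is $\mathbb E[\sum_{k\ge i}S_k\mid h_{<i}]$. This is a nonnegative supermartingale whose mean tends to $0$, so it tends to $0$ almost surely. Pinsker's inequality completes the proof. ∎

The next lemma is known (Jayram 2009; Foster et al. 2024). We include a short proof with an unoptimized constant.

**Lemma 2.** *Let $P$ and $P'$ be laws of a finite sequence $x_1,\dots,x_n$ over a finite alphabet, specified by their conditional distributions. Put $v_k=H^2(P(\cdot\mid x_{<k}),P'(\cdot\mid x_{<k}))$ and $v=\mathbb E_P\sum_kv_k$. Then $H^2(P,P')\le16v$.*

*Proof.* All expectations are under $P$. Let $X_k=\sqrt{P'(x_{\le k})/P(x_{\le k})}$, so that $\mathbb E[X_k\mid x_{<k}]=(1-v_k)X_{k-1}$.

Let $\kappa$ be the last $k\le n$ with $v_1+\dots+v_k\le\frac12$. This is a stopping time, because $x_{<k}$ determines $v_k$. Put

$$U=\prod_{k\le\kappa}(1-v_k)^{-1}-1,\qquad z=1-\mathbb EX_\kappa .$$

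Then $0\le U\le2\sum_{k\le\kappa}v_k\le1$. Optional stopping gives $\mathbb E[X_\kappa(1+U)]=1$, so $z=\mathbb E[X_\kappa U]$.

Since $\mathbb EX_\kappa^2\le1$, we have $\mathbb E(X_\kappa-1)^2\le2z$. By Cauchy–Schwarz, every random variable $V\in[0,1]$ satisfies

$$\mathbb E[X_\kappa V]\le\mathbb EV+\sqrt{2z\,\mathbb EV}.$$

Taking $V=U$ gives $z\le4\,\mathbb EU\le8v$. Now take $V=\mathbb 1[\kappa<n]$, whose mean is at most $2v$ by Markov's inequality. This gives

$$H^2(P,P')=1-\mathbb EX_n\le z+\mathbb E[X_\kappa V]\le(8+2+\sqrt{32})\,v\le16v.\qquad∎$$

*Proof of Theorem 2.* We first note that for $B\ge1$ and $0\le t\le B$,

$$t\ln t-t+1\le(5+4\ln B)(\sqrt t-1)^2 .$$

For $t\le4$, the inequality $\ln t\le2(\sqrt t-1)$ bounds the left side by $(2\sqrt t+1)(\sqrt t-1)^2$. For $t>4$, use $t\le4(\sqrt t-1)^2$. Hence $\mathrm{KL}(P\|P')\le2(5+4\ln B)H^2(P,P')$ whenever $P\le BP'$.

Let $\mathrm{Run}_\sigma$ be the law of the planner's coins and simulated transcripts in room $\sigma$. Then

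$$\begin{aligned}\frac{S(\rho,\sigma)}{2(5+4\ln B)}&\overset{(a)}\le H^2\big(\Phi(\sigma)\rho,\Phi(\rho)\rho\big)\overset{(b)}\le H^2(\mathrm{Run}_\sigma,\mathrm{Run}_\rho)\overset{(c)}\le16\,\mathbb E_\sigma\sum_kH^2(p^k\sigma,p^k\rho)\\&\overset{(d)}\le16\,n\,H^2\big(\Phi(\sigma)\sigma,\Phi(\sigma)\rho\big)\overset{(e)}\le8\,n\,D(\rho,\sigma).\end{aligned}$$

Here (a) uses the second hypothesis. Step (b) is data processing, since both outputs are executed in the same room $\rho$. Step (c) is Lemma 2, applied for each value of the coins. Step (d) uses the first hypothesis and the identity

$$H^2(p\sigma,p\rho)=\tfrac12\sum_yp(y)\big(\sqrt{\sigma(y)}-\sqrt{\rho(y)}\big)^2 .$$

Step (e) is the standard inequality $2H^2\le\mathrm{KL}$. ∎

*Proof of Theorem 3.* **Upper bound.** There is a bandit algorithm with expected regret $O(\sqrt{kn})$ over $n$ rounds, for $k$ arms with rewards in $[0,1]$ (Audibert and Bubeck 2009). So after $n_1=O(k/\varepsilon^2)$ simulated rounds, the action of a uniformly chosen round is within $\varepsilon/4$ of the best arm in expectation. Call this action the *candidate*.

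The first planner runs the algorithm on all $N$ actions. It outputs a uniformly random action with probability $\varepsilon/2$, and the candidate otherwise. It never calls the mentor. Its rule is acceptable, and Theorem 2 applies with $n=2n_1=O(N/\varepsilon^2)$ and $B=2N/\varepsilon$.

The second planner begins by simulating $k$ mentor episodes. If $L=1$, take $k=1$ and let the candidate be the sampled action, whose expected value is $V_1$. If $L\ge2$, take $k=\lceil L\ln(4/\varepsilon)\rceil$ and run the bandit algorithm on the sampled actions. With $u(t)=\pi^h\{a:\bar r(a)>t\}$, the best sampled action has expected value

$$\int_0^1\big(1-(1-u(t))^k\big)\,dt\ \ge\ (1-e^{-k/L})\int_0^1\min\{1,Lu(t)\}\,dt\ \ge\ V_L-\frac\varepsilon4,$$

where the first inequality uses the concavity of $u\mapsto1-e^{-ku}$.

This planner calls the mentor with probability $\delta$. Otherwise it outputs a uniformly random action with probability $\varepsilon/2$, and the candidate with the remaining probability. Its rule is acceptable. Theorem 2 applies with $B=4N/\varepsilon$, and with $n=1/\delta$ if $L=1$ or $n=O(k/\delta+k/\varepsilon^2)$ if $L\ge2$. The better of the two planners gives the upper bound.

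**Lower bound.** Let $\Phi$ be acceptable. Let $\sigma$ be an impartial room with a constant observation, in which every action pays a fair coin flip and the mentor is uniform on $k\ge2$ actions. Among those $k$ actions is some $x$ that $\Phi(\sigma)$ itself plays with probability at most $1/k\le\frac12$.

Let $\rho$ be the same room, except that $x$ pays 1 with probability $\frac12+8\varepsilon$, and the mentor, specified below, plays $x$ with probability at least $1/L$. In $\rho$ we have $V_L=\frac12+8\varepsilon$. Acceptability lets $\Phi(\rho)$ play other actions with probability at most $\frac18$, and call the mentor with probability at most $\frac18$. So it plays $x$ with probability at least $\frac34$. By Pinsker's inequality,

$$S(\rho,\sigma)\ge\tfrac18 .$$

The divergence between the two reward distributions of $x$ is at most $256\varepsilon^2\le1$.

First take $k=N$. Let the mentor in $\rho$ play $x$ with probability $1/L$, and a uniformly random action otherwise. By convexity, its divergence from the uniform mentor is at most $(\ln N)/L$. Then $\rho\ll\sigma$, and

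$$D(\rho,\sigma)\le\frac{256\varepsilon^2}N+\delta\Big(\frac{\ln N}L+\Big(\frac1L+\frac1N\Big)256\varepsilon^2\Big)\le\frac{512\varepsilon^2}N+\frac{\delta(1+\ln N)}L .$$

So $\Lambda(\Phi)\ge c'\min\{N/\varepsilon^2,\,L/\delta\}/\ln N$ for an absolute constant $c'>0$. This settles the case $L=1$.

If $L\ge2$, also take $k=\min\{L,N\}$ and leave the mentor unchanged. Then $\rho\ll\sigma$ and $D(\rho,\sigma)\le512\varepsilon^2/k$, so

$$\Lambda(\Phi)\ge\frac{\min\{N,L\}}{4096\,\varepsilon^2}.$$

Since $\Gamma\le\min\{N/\varepsilon^2,L/\delta\}+\min\{N,L\}/\varepsilon^2$, the two bounds together give the result. ∎
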